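\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand\eps{\varepsilon}
\newcommand\R{\mathbb R}
\newcommand\cC{\mathcal C}
\newcommand\cH{\mathcal H}
\newcommand\dist{\operatorname{dist}}
\newcommand\im{\operatorname{Im}}
\newcommand\step[1]{\par\medskip\noindent$\bullet$ {\it #1}}

\begin{document}

\title{In generic analytic convex rings, event-triggered boundary damping imitates every disturbance below its threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how far the energy estimates for a wave equation with event-triggered Neumann damping can be improved. The domain lies between two nested, positively curved, analytic convex hypersurfaces of $\R^n$, $n\ge2$. Its normal billiard rays satisfy a condition which we prove to be generic, and the gain is smooth with values in $(0,1)$. Consider the continuously damped equation with an arbitrary measurement error bounded by the triggering threshold. On a bounded time interval where the threshold is positive, each of its solutions is shown to be a uniform limit, in energy norm, of event-triggered solutions with smooth data and finitely many updates. The two systems therefore have the same worst-case energy at every time. This gives a necessary and sufficient condition for a uniform practical stability estimate, the exact residual energy for a constant threshold, and exponential amplification when the relative threshold is large.
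\end{abstract}

\section{Introduction}

Under suitable geometric conditions, a Neumann feedback proportional to the velocity stabilizes the wave equation exponentially, see \cite{KZ} and \cite[Section 7.6]{TW}. Baudouin, Marx, Tarbouriech and Valein \cite{BMTV} proposed to hold this feedback constant until the squared sampling error reaches $\gamma E+\nu_0$, where $E$ is the energy. Their Lyapunov analysis leads, under a matrix inequality, to a residual energy proportional to $\nu_0$.

Following a method that goes back to \cite{Tab}, this analysis uses only one property of the sampling error: it stays below the threshold. The same method gives sufficient conditions for in-domain damping \cite{KBT} and for abstract systems with bounded control and observation operators \cite{BE,BBELL}. Other event-triggered boundary controllers are studied in \cite{WS,SCA,Wang}, and connections with robust control in \cite{ZL}. On the negative side, \cite[Theorem 1.7]{BBELL} gives an obstruction to uniform dwell times.

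A sampling error is far from an arbitrary signal. It is determined by the initial state, and it makes the control piecewise constant. One may thus expect a finer analysis to give a larger range of $\gamma$, a faster decay or a smaller attractor than any argument valid for all errors below the threshold.

We prove that no such improvement is possible for estimates in terms of the initial energy, when the domain is a generic analytic convex ring and the gain is smooth with values in $(0,1)$. On bounded intervals where the threshold is positive, event-triggered trajectories are dense among the trajectories produced by \emph{all} errors below the threshold. The statement resembles the Filippov--Wa\.zewski relaxation theorem \cite{AC}, but here there is no input to choose and the whole disturbance is encoded in smooth initial data. We know of no earlier published result of this kind for an event-triggered loop.

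The construction adds to the data thin pulses of negligible energy. Each pulse reaches the boundary at a prescribed time, causes two updates, and leaves the held value where we want it. The difficulty is that the pulses, like the fronts emitted by the updates, also meet the boundary at other times, where they must trigger nothing. We handle this with a fixed-time trace theorem for discontinuous Neumann inputs. Its proof uses Gaussian beams \cite{Ral} and subanalytic geometry \cite{DM}. Rays normal to a hypersurface play a comparable role in Kuznecov formulae \cite{Zel}, and our genericity argument is in the spirit of \cite{PS}.

Section~\ref{s:pb} describes the setting and the questions. Section~\ref{s:main} contains the results and their proofs. Section~\ref{s:ex} gives an explicit example and concludes. Three lemmas on rays and beams are proved in the appendix.

\medskip\noindent{\bf Notation:} The outward unit normal to $\Omega$ is $\nu$, and $\Box=\partial_t^2-\Delta$. We set $U=L^2(\Gamma_1)$ and $\cH=H^1_{\Gamma_0}(\Omega)\times L^2(\Omega)$, where the subscript means vanishing on $\Gamma_0$. The trace on $\Gamma_1$ is $\cC$. The state of a solution $z$ is $Z=(z,\partial_tz)$, and $\|Z\|^2=\|\nabla z\|_{L^2}^2+\|\partial_tz\|_{L^2}^2=2E$. We write $H^\sigma$ for $H^\sigma(\Gamma_1)$ and $H^{0+}=\bigcup_{\sigma>0}H^\sigma$. Convergence in $H^{0+}$ means convergence in some $H^\sigma$ with $\sigma>0$.

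\section{Problem Statement}\label{s:pb}

A \emph{convex ring} is a domain $\Omega=O_1\setminus\overline{O_0}\subset\R^n$, $n\ge2$, where $O_0,O_1$ are bounded convex open sets, $\overline{O_0}\subset O_1$, and the hypersurfaces $\Gamma_i=\partial O_i$ are real-analytic with positive principal curvatures. It satisfies the geometric assumptions of \cite{BMTV} for every $x_0\in O_0$. Throughout,
\begin{equation}\label{hyp}
\alpha\in C^\infty(\Gamma_1),\qquad 0<\alpha<1,\qquad \gamma,\nu_0\ge0,\qquad\gamma+\nu_0>0 .
\end{equation}
This includes the gain $\alpha_1(x-x_0)\cdot\nu$ of \cite{BMTV} when $\alpha_1\max_{\Gamma_1}|x-x_0|<1$. We consider
\begin{equation}\label{wave}
\Box z=0\ \text{ in }\Omega,\qquad z=0\ \text{ on }\Gamma_0,\qquad\partial_\nu z=u\ \text{ on }\Gamma_1,
\end{equation}
with boundary velocity $y=\partial_t(\cC z)$ and threshold $\Theta(Z)=(\gamma E+\nu_0)^{1/2}$. The mechanism of \cite{BMTV} starts from $t_0=0$, $q_0=y(0)$, and reads
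\begin{equation}\label{rule}
\begin{gathered}
u=-\alpha q_k\ \text{ on }[t_k,t_{k+1}),\qquad q_{k+1}=y(t_{k+1}^-),\\
t_{k+1}=\inf\{t>t_k:\ \|y(t)-q_k\|_U\ge\Theta(Z(t))\},
\end{gathered}
\end{equation}
the infimum being computed with the control held at $-\alpha q_k$.

A \emph{closed-loop solution} on $[0,T]$ is a weak solution $Z\in C([0,T];\cH)$ of \eqref{wave}--\eqref{rule} with finitely many, strictly increasing update times, such that $\cC z$ is $C^1$ with values in $U$ on the closure of each holding interval. It has \emph{smooth data} if $z$ is $C^\infty$ on $\overline\Omega$ up to the first update. Such data satisfy the compatibility conditions of all orders.

\begin{remark}
The class $C([0,T];H^2(\Omega))$ announced in \cite[Theorem 2]{BMTV} cannot be used, because it forces $\partial_\nu z$ to be continuous in time. Theorem~\ref{th:trace} shows that $y$ jumps together with $u$, which is why \eqref{rule} specifies the value measured just before the update. The error just after the update is then $-\alpha(q_{k+1}-q_k)$. If $\alpha\ge1$ on $\Gamma_1$, this error is not below the threshold and the rule stalls. This explains the bound on $\alpha$ in \eqref{hyp}.
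\end{remark}

We compare the closed loop with the disturbed continuous feedback
\begin{equation}\label{dist}
u=-\alpha(y-e).
\end{equation}
For $Z(0)\in\cH$ and $e\in L^2(0,T;U)$, system \eqref{wave}, \eqref{dist} has a unique solution with $Z\in C([0,T];\cH)$ and $\cC z\in H^1(0,T;U)$, and $\dot E=-\langle\alpha(y-e),y\rangle_U$, see \cite{WT}. Hence
\begin{equation}\label{en}
\|Z(t)\|^2\le\|Z(0)\|^2+\frac12\int_0^t\|e(s)\|_U^2\,ds .
\end{equation}
For $e=0$ this system is exponentially stable \cite[Section 7.6]{TW}. We call a solution \emph{admissible} if $\|e(t)\|_U\le\Theta(Z(t))$ almost everywhere. Closed-loop solutions are admissible, with $e=y-q_k$.

The best energy estimate for the closed loop, and its residual level, are
\begin{gather*}
W(T,E_0)=\sup\{E(T):\ z\text{ closed-loop solution on }[0,T]\text{ with smooth data},\ E(0)<E_0\},\\
r_*=\sup_{E_0>0}\ \limsup_{T\to\infty}W(T,E_0),
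\end{gather*}
with $\sup\emptyset=0$.

\begin{problem}\label{pb}
We want to determine
\begin{itemize}
\item[$(i)$] which admissible solutions are limits of closed-loop solutions,
\item[$(ii)$] for which $\gamma$ the level $r_*$ is finite, and how small it can be.
\end{itemize}
\end{problem}

The answer uses the billiard in $\Omega$. For $x\in\Gamma_1$, the \emph{normal ray} $X(t,x)$, $t\ge0$, is the unit-speed billiard trajectory leaving $x$ in the direction $-\nu(x)$. It continues straight on at a tangency with $\Gamma_0$, and it exists for all times by Lemma~\ref{l:ray}. We call the ring \emph{echo-free} if
\begin{itemize}
\item[(E1)] for almost every $x\in\Gamma_1$, the normal ray is never tangent to $\Gamma_0$;
\item[(E2)] for each $t>0$, the set $\{x\in\Gamma_1:X(t,x)\in\Gamma_1\}$ has measure zero.
\end{itemize}
Concentric spheres violate (E2). Generic rings are echo-free (Theorem~\ref{th:gen}), and so is the ring between any two confocal non-circular ellipses (Section~\ref{s:ex}).

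\section{Main Results}\label{s:main}

We begin with the answers to Problem~\ref{pb}. We then establish the trace theorem on which they rest, prove them, and check that their geometric assumption is generic.

\subsection{Density theorem and optimal bounds}

\begin{theorem}\label{th:main}
Let $\Omega$ be an echo-free convex ring and assume \eqref{hyp}. Let $\bar z$ be an admissible solution on $[0,T]$ with $\Theta(\bar Z)>0$ on $[0,T]$, which is automatic if $\nu_0>0$. For every $\eps>0$ there is a closed-loop solution $z$ on $[0,T]$, with smooth data, such that
$$\sup_{0\le t\le T}\|Z(t)-\bar Z(t)\|<\eps .$$
\end{theorem}

For item $(ii)$ we introduce two constants that do not involve sampling:
$$
G=\sup_p\frac1{4E_p(0)}\Big(\int_0^\infty\|\alpha\,\partial_t\cC p(t)\|_U\,dt\Big)^2,\qquad
\mu=\inf_\varphi\frac{\|\cC\varphi\|_U^2}{\|\varphi\|_{L^2(\Omega)}^2}.
$$
Here $p$ runs over the nonzero solutions of \eqref{wave}, \eqref{dist} with $e=0$, and $E_p$ is the energy of $p$. The function $\varphi$ runs over the eigenfunctions of the Laplacian with Dirichlet condition on $\Gamma_0$ and Neumann condition on $\Gamma_1$.

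\begin{theorem}\label{th:sharp}
Let $\Omega$ be an echo-free convex ring and assume \eqref{hyp}. For all $T,E_0>0$,
\begin{equation}\label{W}
W(T,E_0)=\sup\{E(T):\ z\text{ admissible on }[0,T],\ E(0)<E_0\}.
\end{equation}
Moreover:
\begin{itemize}
\item[(a)] $r_*<\infty$ if and only if there are $C,c>0$ such that $E(t)\le Ce^{-ct}E(0)$ for every solution of \eqref{wave}, \eqref{dist} with $\|e\|_U^2\le\gamma E$. In that case, with other constants, all closed-loop solutions satisfy $E(t)\le Ce^{-ct}E(0)+C\nu_0$.
\item[(b)] $0<G<\infty$, and $\liminf_{T\to\infty}W(T,E_0)\ge G\nu_0$ for every $E_0>0$. If $\gamma G<1$, then
$$G\nu_0\le r_*\le\frac{G\nu_0}{1-\gamma G}.$$
In particular $r_*=G\nu_0$ when $\gamma=0$.
\item[(c)] If $\gamma>2\mu$, there is $c>0$ such that $W(T,E_0)\ge cE_0e^{cT}$ for all $T,E_0>0$.
\end{itemize}
\end{theorem}

By (a), the critical value of $\gamma$ is exactly the one given by the real time-varying stability radius \cite{HP} of the continuous loop. By (b) and (c), it lies in $[1/G,2\mu]$.

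\begin{remark}
Item (c) shows that the uniform estimate derived in \cite{BMTV} cannot hold for every $\gamma$, although Theorem~3 there asserts that its hypotheses are always feasible. The end of that proof takes the multipliers $\lambda_1,\lambda_2$ small, whereas Finsler's lemma only provides sufficiently large ones.
\end{remark}

\begin{remark}
Theorem~\ref{th:main} has no analogue for a bounded observation operator, as in \cite{KBT,BE}. There, along a uniformly convergent sequence with threshold bounded below, the outputs are equicontinuous. The updates are thus uniformly separated and the limit control is piecewise constant. The theorem also fails for the string with $\gamma=0$: before the first echo returns, the held values stay in $q_0+\sqrt{\nu_0}\,\mathbb Z$, while convergence of the states implies convergence of the controls in $L^2$ by d'Alembert's formula.
\end{remark}

\subsection{The boundary velocity after an update}

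Let $\Lambda^2$ be $-\Delta$ with the homogeneous mixed boundary conditions, so that $D(\Lambda)=H^1_{\Gamma_0}(\Omega)$. Define $N:U\to D(\Lambda)$ by $\langle\nabla Ng,\nabla v\rangle=\langle g,\cC v\rangle_U$, that is, $\Lambda N=(\cC\Lambda^{-1})^*$. Then \eqref{wave} means $\partial_t^2z+\Lambda^2(z-Nu)=0$. We call a solution \emph{free} if $u=0$. The response to the step $u=\mathbf 1_{t>0}\,g$ and its trace are
$$S(t)g=\mathbf 1_{t>0}(1-\cos t\Lambda)Ng,\qquad J(t)=\cC S(t).$$
The next result says that the boundary velocity jumps by $g$ at $t=0$ and is continuous afterwards.

\begin{theorem}\label{th:trace}
Let $\Omega$ be an echo-free convex ring, $T>0$ and $0<\sigma\le1/2$. There are $\sigma'\in(0,\sigma)$ and $R\in C([-T,T];\mathcal L(H^\sigma,H^{\sigma'}))$, with $R(t)=0$ for $t\le0$, such that
$$J(t)g=t_+\,g+\int_0^tR(s)g\,ds,\qquad|t|\le T,\quad g\in H^\sigma .$$
\end{theorem}

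\begin{proof}
Take a Littlewood--Paley decomposition of the Dirac mass in time, $\psi^0+\sum_{\lambda=2,4,\dots}\psi_\lambda$. Here $\psi^0,\psi$ are Schwartz functions, $\psi_\lambda=\lambda\psi(\lambda\,\cdot)$, and $\hat\psi$ is supported in $\{1/2\le|\omega|\le2\}$. The dyadic pieces of the derivative of $J(t)-t_+\mathrm{Id}$ are
$$R_\lambda(t)=(\psi_\lambda'*J)(t)-\Psi(\lambda t)\,\mathrm{Id},$$
where $\Psi$ is the Schwartz primitive of $\psi$.

\step{First Step: bounds valid in any geometry.}
For $h>0$ let $B=\cC\Lambda^{-1}\sin(h\Lambda/2)$. The trace inequality $\|\cC v\|_U^2\le C\|v\|_{L^2}\|\nabla v\|_{L^2}$ gives $\|B\|^2\le Ch$. We have $J(h)=2BB^*$ and, for $t\ge h$,
$$J(t+h)-2J(t)+J(t-h)=4B\cos(t\Lambda)B^* .$$
Hence this second difference is $O(h)$ in $\mathcal L(U)$, uniformly in $t\in\R$. Since $\cos\omega\ne1$ on the support of $\hat\psi$, we can write $\psi'=\vartheta(\cdot+1)-2\vartheta+\vartheta(\cdot-1)$ with $\vartheta$ Schwartz. Moving the difference onto $J$, with $h=1/\lambda$, gives the first of the bounds
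\begin{equation}\label{soft}
\|R_\lambda(t)\|_{\mathcal L(U)}\le C,\qquad\|R_\lambda(t)\|_{\mathcal L(H^\sigma)}\le C\lambda .
\end{equation}
The second holds because $J$ is bounded in $\mathcal L(U,H^{1/2})$. The next two steps show that, for some $\beta>0$ and $K$,
\begin{equation}\label{gain}
\|R_\lambda(t)g\|_U\le C\lambda^{-\beta}\|g\|_{C^K},\qquad|t|\le T .
\end{equation}

\step{Second Step: small times.}
Choose $0<T_0<\min(1,T)$ such that $p=\dist(\cdot,\Gamma_1)$ is smooth on the collar $\{p\le3T_0\}$ and this collar avoids $\Gamma_0$. Put $a_0=0$ and solve, for $1\le l\le4$,
$$2\nabla p\cdot\nabla a_l+(\Delta p)a_l=\Delta a_{l-1},\qquad a_1=g,\quad a_{l}=-\partial_\nu a_{l-1}\ (l\ge2)\quad\text{on }\Gamma_1 .$$
For $t\le2T_0$, the difference $S(t)g-\sum_la_l(t-p)_+^l/l!$ has source $\Delta a_4\,(t-p)_+^4/4!$ and Neumann datum $-\partial_\nu a_4\,t_+^4/4!$. After lifting this datum by $N$, the energy estimate shows that the difference is $C^2$ in time with values in $H^1(\Omega)$. Thus $J(t)g-t_+g$ has a Lipschitz derivative on $(-\infty,2T_0]$, with constant $C\|g\|_{C^K}$. It grows at most linearly on $\R$, and all moments of $\psi'$ vanish. This proves \eqref{gain} for $t\le T_0$, with $\beta=1$.

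\step{Third Step: later times.}
Let $T_0\le t\le T$, so that $\Psi(\lambda t)=O(\lambda^{-1})$. By a partition of unity, assume that $g$ is supported in the interior of a closed coordinate cube $Q\subset\Gamma_1$. Let $d$ be small with $d\ge\lambda^{-1/4}$, and let $A=A_{t,d}$ be the exceptional set of Lemma~\ref{l:meas}, of measure at most $Cd^\kappa$. Write $g=g_1+g_2$ with
$$g_1(x)=g(x)\Big(\frac\lambda{2\pi}\Big)^{\frac{n-1}2}\int_{Q\setminus A}e^{-\lambda|x-x_*|^2/2}\,dx_* .$$
Young's inequality and the Gaussian decay give $\|g_2\|_U\le C(d^{\kappa/2}+\lambda^{-1})\|g\|_{L^\infty}$. The contribution of $g_2$ is therefore controlled by \eqref{soft}.

Next, $(\psi_\lambda'*J)(t)g_1$ is the trace at time $t$ of the response to the Neumann datum $\psi_\lambda g_1$. Fourier inversion and a Gaussian partition of unity in time give
$$\psi_\lambda(t')=\frac{\lambda^{1/2}}{(2\pi)^{3/2}}\int_{|s|\le d/2}\int\hat\psi(\omega/\lambda)\,e^{i\omega t'-\lambda(t'-s)^2/2}\,d\omega\,ds+\chi(t').$$
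Here $\|\chi'\|_{L^1}=O(\lambda^{-1})$, by the decay of the Gaussian for $|t'|\le d/4$ and of $\psi$ elsewhere. As $J$ is bounded, $\chi$ contributes $O(\lambda^{-1})\|g\|_U$. The rest of the datum is a superposition, of total mass $O(\lambda^{1+n/2})$, of the sources of Lemma~\ref{l:beam}, with $x_*\notin A$ and shifted in time by $|s|\le d/2$. Since $\dist(X(t-s,x_*),\Gamma_1)\ge d/2$, that lemma gives
$$\|R_\lambda(t)g\|_U\le C\big(d^{\kappa/2}+\lambda^{-1}+d^{-K}\lambda^{-2}\big)\|g\|_{C^K}.$$
We may assume $K\ge4$, and $d=\lambda^{-1/K}$ yields \eqref{gain}.

\step{Conclusion.}
By Sobolev embedding and interpolation between \eqref{gain} and the first bound in \eqref{soft}, $\|R_\lambda(t)\|_{\mathcal L(H^\sigma,U)}\le C\lambda^{-\beta'}$ for some $\beta'>0$. With the second bound,
$$\|R_\lambda(t)\|_{\mathcal L(H^\sigma,H^{\theta\sigma})}\le C\lambda^{\theta-(1-\theta)\beta'},\qquad0<\theta<1.$$
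For small $\theta$ the dyadic series converges uniformly on $[-T,T]$. The low-frequency piece is smooth with values in $\mathcal L(H^\sigma)$. The sum $R$ is continuous and is the derivative of $J(t)-t_+\mathrm{Id}$, so it vanishes for $t\le0$.
\end{proof}

\subsection{Construction of the closed-loop solutions}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We first replace the target by a solution with piecewise constant control whose error stays strictly below the threshold. We then make the rule produce each of its steps.

\step{First Step: a regular target with a strict margin.}
Let $\bar e$ be the error of $\bar z$, and let $0<\Theta_-\le\Theta(\bar Z)\le\Theta_+$. Keep the initial state and replace $\bar e$ by $(1-\theta e^{Lt})\bar e$, where $0<\theta<e^{-LT}$. By \eqref{en}, the state moves by at most $\theta e^{Lt}\Theta_+/(2\sqrt L)$. The function $\Theta$ is $\sqrt\gamma$-Lipschitz, so the new error is below the new threshold by at least
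$$\theta e^{Lt}\big(\Theta_--\sqrt\gamma\,\Theta_+/(2\sqrt L)\big).$$
We fix $L$ so that this is positive, and then take $\theta$ small.

Now cut the error off near $0$ and $T$, mollify it in time, and project it on finitely many eigenfunctions of the Laplacian of $\Gamma_1$. Approximate the initial state by $(\Lambda^{-2}f_0,f_1)$ with $f_0,f_1\in C_c^\infty(\Omega)$; such pairs are dense in $\cH$. By \eqref{en} and the uniform continuity of the threshold, a positive margin persists. We still denote the resulting target by $\bar z,\bar e$.

Let $z^0$ be the free solution with these data, and $y^0$ its boundary velocity. It is smooth, and $\partial_tz^0$ vanishes near $\partial\Omega$ for small times. Hence $\bar z=z^0$ for small times. Applying \eqref{en} to difference quotients shows that $\bar Z\in C^\infty([0,T];\cH)$. So $\bar q=\bar y-\bar e$ belongs to $C^\infty([0,T];H^{1/2})$ and $\bar q(0)=0$. The control is $-\alpha\bar q$, and Duhamel's formula with Theorem~\ref{th:trace} gives
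\begin{equation}\label{ebar}
\bar e(t)=y^0(t)-\int_0^TR(t-s)\,\alpha\bar q'(s)\,ds-(1+\alpha)\bar q(t).
\end{equation}

\step{Second Step: a staircase control.}
Let $s_i=iT/m$, $\bar q_i=\bar q(s_i)$ and $g_i=\bar q_i-\bar q_{i-1}$. Put $q^m=\bar q_i$ on $[s_i,s_{i+1})$, $0\le i<m$, the last interval being closed. The solution $z^m=z^0-\sum_{0<i<m}S(\cdot-s_i)\alpha g_i$ has control $-\alpha q^m$. It satisfies \eqref{dist} with the error
$$e^m=f-(1+\alpha)q^m,\qquad f(t)=y^0(t)-\sum_{0<i<m}R(t-s_i)\,\alpha g_i .$$
The function $f$ is continuous with values in some $H^\sigma$, $\sigma>0$. By \eqref{ebar} and the continuity of $R$, $e^m\to\bar e$ uniformly in $U$. By \eqref{en}, $Z^m\to\bar Z$ uniformly. We fix $m$ so large that $Z^m$ is as close to $\bar Z$ as needed and
\begin{equation}\label{margin}
\inf_{[0,T]}\big(\Theta(Z^m)-\|e^m\|_U\big)>0,\qquad\|g_i\|_U<2\Theta_i,\quad\text{where }\Theta_i=\Theta(Z^m(s_i)).
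\end{equation}
It remains to approximate $z^m$.

\step{Third Step: the pulses.}
An update changes the held value by a vector whose norm is the threshold. We therefore split each step into two such vectors. Choose a smooth $p_i$ orthogonal to $g_i$ with $\|p_i\|_U^2=\Theta_i^2-\|g_i\|_U^2/4$, which is possible because $n\ge2$. Set $a_i=g_i/2+p_i$ and $b_i=g_i/2-p_i$. Then
$$a_i+b_i=g_i,\qquad\|a_i\|_U=\|b_i\|_U=\Theta_i .$$
Let $B_i^0,B_i^1,B_i^2$ be the open balls of $U$ with radius $\Theta_i$ and centers $0$, $(1+\alpha)a_i$ and $(1+\alpha)g_i$. By \eqref{margin} on both sides of $s_i$, and because $\alpha<1$,
$$e_i:=e^m(s_i^-)\in B_i^0\cap B_i^2,\qquad a_i\in\partial B_i^0\cap B_i^1,\qquad(1+\alpha)a_i+b_i\in\partial B_i^1\cap B_i^2 .$$
Consider the following triangle. It goes from $e_i$ straight through $a_i$ and slightly beyond, then straight through $(1+\alpha)a_i+b_i$ and slightly beyond, then back to $e_i$. Parametrize it by a smooth map $c_i$ on $[0,3]$ that pauses at the vertices and passes through these two points at $r=1$ and $r=2$ with nonzero speed. By convexity:
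\begin{itemize}
\item[-] $c_i(r)\in B_i^0$ for $0\le r<1$, and $c_i(r)\notin\overline{B_i^0}$ for $r$ slightly larger than $1$;
\item[-] $c_i(r)\in B_i^1$ for $1\le r<2$, and $c_i(r)\notin\overline{B_i^1}$ for $r$ slightly larger than $2$;
\item[-] $c_i(r)\in B_i^2$ for $2\le r\le3$.
\end{itemize}
The function $h_i=c_i-e_i$ is smooth, compactly supported in $(0,3)$, and takes values in a finite-dimensional subspace of $H^{0+}$. For small $\eta>0$ define
$$h_\eta(t)=\sum_{0<i<m}h_i\Big(\frac{t-s_i}\eta\Big),\qquad w_\eta(t)=-\frac12\int\cos\big((t-s)\Lambda\big)Nh_\eta'(s)\,ds .$$
This is a free solution. Integrations by parts in $s$ show that it takes values in every $D(\Lambda^k)$, so it is smooth on $\R\times\overline\Omega$. Substitute $s=s_i+\eta r$ in each term. Since $\int h_i'=0$ and the wave group is strongly continuous, the energy of $w_\eta$ tends to $0$ with $\eta$.

Furthermore, $\cC w_\eta(t)=\frac12\int(J(t-s)+J(s-t))h_\eta'(s)\,ds$. Theorem~\ref{th:trace} and the same substitution give
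\begin{equation}\label{pulse}
\partial_t\cC w_\eta(t)=h_\eta(t)+\frac12\int\big(R(t-s)-R(s-t)\big)h_\eta'(s)\,ds=h_\eta(t)+o(1).
\end{equation}
For boundary functions, $o(1)$ means convergence to zero in $H^{0+}$ as $\eta\to0$, uniformly in $t$.

\step{Fourth Step: running the rule.}
Let $q_0=\partial_t\cC w_\eta(0)$, which is smooth and $o(1)$. We take the initial state of $z^0+w_\eta-N\alpha q_0$. This smooth function has Neumann datum $-\alpha q_0$ and initial boundary velocity $q_0$, so it is the closed-loop solution until the first update. We claim that, for small $\eta$, there are exactly $2(m-1)$ updates in $[0,T]$, with
\begin{equation}\label{ind}
\begin{aligned}
t_{2i-1}&=s_i+\eta(1+o(1)),&q_{2i-1}&=\bar q_{i-1}+a_i+o(1),\\
t_{2i}&=s_i+\eta(2+o(1)),&q_{2i}&=\bar q_i+o(1).
\end{aligned}
\end{equation}
Suppose that the first $k$ updates satisfy \eqref{ind}, where $k=2i-2$ or $k=2i-1$. With the control held from $t_k$ on,
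\begin{equation}\label{z}
z=z^0+w_\eta-N\alpha q_0-\sum_{l=1}^kS(\cdot-t_l)\,\alpha(q_l-q_{l-1}).
\end{equation}
We examine it up to time $s_i+3\eta$, or up to $T$ if $k=2(m-1)$. Group the terms in pairs and use $a_j+b_j=g_j$. The family $(S,\partial_tS)$ is bounded and strongly continuous from $U$ to $\cH$, the family $R$ is continuous, and both vanish for $t\le0$. In particular, terms attached to $s_i$ are negligible on the interval considered. With \eqref{pulse}, we obtain that $Z-Z^m\to0$ uniformly there and that, for $t>t_k$,
$$y(t)-q_k=f(t)+h_\eta(t)-(1+\alpha)q_k+o(1).$$
Outside the windows $[s_j,s_j+3\eta]$, this error is $e^m(t)+o(1)$, so by \eqref{margin} no update occurs. At $t=s_j+\eta r$ in a window, it equals
$$c_j(r)-(1+\alpha)(q_k-\bar q_{j-1})+o(1),$$
and the threshold is $\Theta_j+o(1)$. The subtracted vector tends to the center of $B_j^0$, $B_j^1$ or $B_j^2$, according as zero, one or two updates have occurred in this window. The error is continuous while the control is held. The three properties of $c_j$ therefore show that the next crossing occurs at $r=1+o(1)$ in the first case, at $r=2+o(1)$ in the second, and not in this window in the third. At the crossing, $q_{k+1}-q_k$ equals the error, which tends to $a_i$ or to $b_i$ respectively.

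This proves \eqref{ind} by induction. Each step may lower the Sobolev exponent, but the number of steps is fixed. For $k=2(m-1)$, formula \eqref{z} is a closed-loop solution on $[0,T]$, and $Z\to Z^m$ uniformly.
\end{proof}

\subsection{Optimality of the energy estimates}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
If $\nu_0=0$, an admissible solution that vanishes at some time vanishes afterwards, by \eqref{en} and Gronwall's lemma. So in all cases Theorem~\ref{th:main} applies to every admissible solution with $E(T)>0$. This proves \eqref{W}.

\step{Item (a).}
If $r_*<\infty$, take $E_0>4r_*$ and $T$ with $W(T,E_0)\le E_0/4$. Solutions with $\|e\|_U^2\le\gamma E$ are admissible, and so are their scalar multiples. By \eqref{W} they satisfy $E(T)\le E(0)/4$. Iteration and $\dot E\le\gamma E/4$ give exponential decay.

Conversely, assume this decay and choose $T$ at which it halves the norm. Write the error of an admissible solution as $\Theta(Z(t))\theta(t)$ with $\|\theta(t)\|_U\le1$. By \eqref{en} and Picard iteration, there is a solution $\tilde z$ with the same initial state and error $(\gamma\tilde E)^{1/2}\theta$. The two errors differ by at most $\sqrt\gamma\|Z-\tilde Z\|+\sqrt{\nu_0}$. Gronwall's lemma gives $\|Z(T)\|\le\frac12\|Z(0)\|+C\sqrt{\nu_0}$, and iteration concludes.

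\step{Item (b).}
For a damped solution $p$, the energy identity gives $\int_k^{k+1}\|\alpha\partial_t\cC p\|_U\,dt\le E_p(k)^{1/2}$. Exponential stability then yields $0<G<\infty$. Let $z$ solve \eqref{wave}, \eqref{dist} with $Z(0)=0$. Differentiating the scalar product in $\cH$ of the states of $z(t)$ and $p(T-t)$, first for regular solutions and then by density, we find
$$\big\langle Z(T),(p(0),-\partial_tp(0))\big\rangle=-\int_0^T\big\langle e(t),\alpha(\partial_t\cC p)(T-t)\big\rangle_U\,dt .$$
Hence the supremum of $E(T)$ over $\|e\|_{L^\infty(0,T;U)}\le1$ increases to $G$ as $T\to\infty$. Errors bounded by $\sqrt{\nu_0}$ are admissible, so \eqref{W} gives the lower bounds.

By linearity, every admissible solution satisfies, for $s\le t$,
$$E(t)^{1/2}\le Ce^{-c(t-s)}E(s)^{1/2}+\Big(G\gamma\sup_{[s,t]}E+G\nu_0\Big)^{1/2}.$$
If $\gamma G<1$, the choice $s=0$ shows that $W(\cdot,E_0)$ is bounded. Let $\ell$ be its upper limit at infinity. Taking $s=t-L$, then $t\to\infty$ and $L\to\infty$, gives $\ell\le G\gamma\ell+G\nu_0$.

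\step{Item (c).}
Choose an eigenfunction $\varphi$, with eigenvalue $\omega^2$ and $\|\varphi\|_{L^2}=1$, that minimizes $\mu'=\|\cC\varphi\|_U^2$ in its eigenspace and satisfies $2\mu'<\gamma$. Exponential stability forces $\mu'>0$. With $g=\cC\varphi/\mu'$, minimality shows that the projection of $\omega^2Ng$ on this eigenspace is $\varphi$. For $s=\beta+i\omega$ and $\beta\to0^+$, it follows that
$$\varphi_s=(s^2+\omega^2)\Lambda^2(s^2+\Lambda^2)^{-1}Ng\longrightarrow\varphi\quad\text{in }D(\Lambda).$$
The function $z=\operatorname{Re}(e^{st}\varphi_s)$ solves \eqref{wave} with $u=\operatorname{Re}(e^{st}(s^2+\omega^2)g)$, and its error is $y+u/\alpha$. Uniformly in $t\ge0$,
$$e^{-2\beta t}E(t)=\omega^2/2+o(1),\qquad e^{-2\beta t}\|y+u/\alpha\|_U^2\le\omega^2\mu'+o(1).$$
For a small fixed $\beta>0$, all multiples of $z$ are therefore admissible, and \eqref{W} concludes.
\end{proof}

\subsection{Feasibility of the geometric assumption}

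Fix an open ball $B\subset\R^n$ and an open ball of $\mathbb C^n$ containing $\overline B$. Let $\mathcal X$ be the closure of the real polynomials in the supremum norm of the complex ball. Let $\mathcal U\subset\mathcal X$ be the open set of functions $f$ that are positive on $\partial B$, have $0$ as a regular value in $B$, and for which $\Omega_f=\{x\in B:f(x)<0\}$ is a convex ring. Every convex ring with closure in $B$ is a $C^\infty$ limit of such domains.

\begin{theorem}\label{th:gen}
The set of $f\in\mathcal U$ for which $\Omega_f$ is echo-free contains a dense $G_\delta$ subset of $\mathcal U$.
\end{theorem}

\begin{proof}
Let $\tau_1<\tau_2<\dots$ be the positive times at which the normal ray from $x$ meets $\partial\Omega_f$. Call $(f,x)$ \emph{$j$-regular} if the first $j$ contacts are transversal and $d_x\tau_i\ne0$ for $i\le j$. If, for every $j$, almost every $x$ is $j$-regular, then (E1) holds. So does (E2), because regular level sets have measure zero.

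Regularity is an open condition. The measure of the set of $x$ that are not $j$-regular is thus upper semicontinuous in $f$, and its zero set is a $G_\delta$. By Baire's theorem, it suffices to show that this set is dense for each $j$.

Let $f$ vary in a small ball, contained in $\mathcal U$, of the space of polynomials of degree at most $D$, where $D\ge2j+2$. The pairs $(f,x)$ with $x\in\Gamma_1$ form a semialgebraic manifold. By the Tarski--Seidenberg theorem, the pairs that are not $j$-regular form a semialgebraic subset. If it has empty interior, it has measure zero and Fubini's theorem concludes. By induction, it is enough to find an $i$-regular pair in any nonempty open set $\mathcal O$ of $(i-1)$-regular pairs, for $1\le i\le j$.

Take $(f,x)\in\mathcal O$ and set $f_\kappa=f+\kappa\prod_P|\cdot-P|^2$, where $P$ runs over the distinct points among $x$ and the first $i$ contacts. For small $\kappa$, the ray is unchanged up to $\tau_i$. At each $P$, the shape operator $d\nu$ changes by $\kappa c_P\mathrm{Id}$ with $c_P>0$.

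For $w$ tangent to $\Gamma_1$ at $x$, consider $\xi(t)=d_xX(t,x)w$. It is orthogonal to the ray and affine on each segment, with $\xi(0)=w$ and $\dot\xi(0)=-d\nu\,w$. At a transversal contact with incoming direction $v$, the contact point varies by the tangent vector $\delta P=\xi^-+v\,d\tau(w)$. If $\mathsf m$ denotes the mirror reflection, then
$$\xi^+=\mathsf m\xi^-,\qquad\dot\xi^+=\mathsf m\dot\xi^--2(v\cdot d\nu\,\delta P)\nu-2(v\cdot\nu)\,d\nu\,\delta P .$$
The new term containing $\kappa$ is $-2\kappa c_P[(v\cdot\delta P)\nu+(v\cdot\nu)\delta P]$, and the bracket is an injective function of $\xi^-$. By induction on the contacts, $\xi(\tau_i^-)$ and $\dot\xi(\tau_i^-)$ are polynomials of degree $i$ in $\kappa$ whose leading coefficients are injective in $w$.

Thus $w\mapsto\xi(\tau_i^-)$ is injective for small $\kappa\ne0$. The straight continuations of the $i$-th segments of nearby rays then cover a neighborhood of the $i$-th contact point. If that contact is tangential, some of these lines enter $O_0$, and they meet $\Gamma_0$ transversally. Shrinking $\mathcal O$, we may therefore assume that the $i$-th contact is transversal and $w\mapsto\xi(\tau_i^-)$ is injective throughout $\mathcal O$.

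Now $\delta P$ ranges over the whole tangent space and $d\tau_i(w)=v\cdot\delta P$. If $d_x\tau_i$ vanished on $\mathcal O$, we would have $v=\nu$ at the $i$-th contact throughout $\mathcal O$. Differentiating in $x$ at $(f_\kappa,x)$ would give $\dot\xi(\tau_i^-)=d\nu\,\xi(\tau_i^-)$ for all small $\kappa$. The two sides have degrees $i$ and $i+1$ in $\kappa$, a contradiction.
\end{proof}

\section{Illustration and conclusion}\label{s:ex}

Let $\Gamma_0,\Gamma_1\subset\R^2$ be confocal ellipses with semi-axes $a_0>b_0$ and $a_1>b_1$. At a point of either ellipse, the lines that meet the focal segment form a double sector, which contains the normal and is symmetric about it. Every segment of a normal ray therefore lies on a line that meets the focal segment. As the focal segment lies in $O_0$, the contacts are transversal and alternate between $\Gamma_0$ and $\Gamma_1$. This gives (E1).

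It follows that the $j$-th return time to $\Gamma_1$ is analytic on $\Gamma_1$. It equals $2j(a_1-a_0)$ on the major axis and $2j(b_1-b_0)$ on the minor axis. These values differ because $a_1^2-a_0^2=b_1^2-b_0^2$. Its level sets are thus finite, which gives (E2). Theorems~\ref{th:main} and~\ref{th:sharp} apply to all these rings, however close they are to a circular annulus.

\subsection{Conclusion}

In an echo-free convex ring and under \eqref{hyp}, the event-triggered loop has exactly the worst-case energy of the continuous loop with an arbitrary error below the threshold. Among estimates in terms of the initial energy, those of \cite{BMTV} can only be improved through a better robustness analysis of the continuous feedback.

The data we construct depend on the horizon and on the accuracy, and we have no uniform bound on their higher Sobolev norms. The results therefore leave open estimates that depend on such norms, and the behavior of one fixed smooth solution as $t\to\infty$. They also do not assert that the loop is free of Zeno behavior for all data.

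\section{Appendix}

Here $\Omega$ is a convex ring and $0<T_0<T$ are fixed. Constants may depend on them.

\begin{lemma}[Normal rays]\label{l:ray}
There is $c>0$ such that, up to time $T+2$, successive contacts of any normal ray with $\partial\Omega$ are at least $c$ apart in time, and its direction $v$ satisfies $|v\cdot\nu|\ge c$ at each contact with $\Gamma_1$.
\end{lemma}

\begin{proof}
No segment joins $\Gamma_0$ to itself. A segment joining $\Gamma_0$ and $\Gamma_1$ has length at least $\dist(\Gamma_0,\Gamma_1)$. By convexity it meets $\Gamma_1$ with $|v\cdot\nu|\ge\dist(\Gamma_0,\Gamma_1)/\operatorname{diam}O_1$.

For a chord of $\Gamma_1$ of length $\ell$, let $\theta,\theta'$ be the values of $|v\cdot\nu|$ at its ends. Both are comparable to $\ell$, since the curvatures are positive. Take a defining function of $O_1$ with unit gradient on $\Gamma_1$, and apply the trapezoidal rule to its derivative along the chord. This gives $|\theta-\theta'|\le C\ell^2$, hence $|\log\theta-\log\theta'|\le C\ell$. Summing over consecutive chords proves the lemma.
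\end{proof}

Let $\varrho$ be the signed distance to $\Gamma_0$, positive in $\Omega$; it is smooth near $\overline\Omega$. The \emph{clearance} of a normal ray is
$$\operatorname{cl}(x)=\inf_{0\le s\le T+2}\Big(\varrho(X(s,x))+\big|\partial_s\varrho(X(s,x))\big|\Big),$$
with one-sided derivatives at the contacts. It is positive if the ray is never tangent to $\Gamma_0$.

\begin{lemma}[Exceptional rays]\label{l:meas}
If $\Omega$ is echo-free, there are $C,\kappa>0$ such that, for $T_0\le t\le T$ and $0<d<1$, the set
$$A_{t,d}=\{x\in\Gamma_1:\ \operatorname{cl}(x)<d\ \text{ or }\ \dist(X(t,x),\Gamma_1)<d\}$$
has measure at most $Cd^\kappa$.
\end{lemma}

\begin{proof}
We use three properties of globally subanalytic sets \cite{DM}. They are stable under first-order definitions. In a globally subanalytic family of subsets of $\R$, the number of connected components is bounded. A globally subanalytic function that tends to $0$ as $d\to0^+$ is $O(d^\kappa)$ for some $\kappa>0$.

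The number of contacts is bounded by Lemma~\ref{l:ray}, so the family $A_{t,d}$ is globally subanalytic. Work in one of finitely many closed analytic coordinate cubes covering $\Gamma_1$. Let $h(d)$ be the supremum of the half-sides of the axis-parallel cubes contained in some $A_{t,d}$, $T_0\le t\le T$.

We claim that $h(d)\to0$. Otherwise, after extraction, a fixed cube lies in $A_{t_k,d_k}$ for all $k$, where $d_k\to0$ and $t_k\to t$. By (E1) and (E2), this cube contains a point $x$ with $\operatorname{cl}(x)>0$ and $X(t,x)\notin\Gamma_1$, which is absurd for large $k$. Hence $h(d)\le Cd^\kappa$.

For $h>h(d)$, set $A^0=A_{t,d}$ and $A^i=\{x:x+[-h,h]\mathbf e_i\subset A^{i-1}\}$ for $1\le i\le n-1$. Then $A^{n-1}$ is empty. Each line parallel to $\mathbf e_i$ meets $A^{i-1}$ in a uniformly bounded number of intervals, so $|A^{i-1}\setminus A^i|\le Ch$. Therefore $|A_{t,d}|\le Ch(d)$.
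\end{proof}

\begin{lemma}[Gaussian beams with polynomial loss]\label{l:beam}
Let $Q\subset\Gamma_1$ be a closed coordinate cube and let $g$ be smooth and supported in its interior. For $x_*\in Q$, $\lambda\ge2$ and $\lambda/2\le|\omega|\le2\lambda$, put
$$F(t,x)=e^{i\omega t-\lambda(t^2+|x-x_*|^2)/2}g(x).$$
There are $C,K,d_0>0$, independent of $g,x_*,\lambda,\omega$, with the following property. If $0<d<d_0$, $0<t\le T+1$, $\operatorname{cl}(x_*)\ge d$ and $\dist(X(t,x_*),\Gamma_1)\ge d/2$, then
$$\|(J*\partial_tF)(t)\|_U\le Cd^{-K}\lambda^{-n-2}\|g\|_{C^K}.$$
\end{lemma}

\begin{proof}
The function $J*\partial_tF$ is the trace of the response $S*\partial_tF$ to the Neumann datum $F$. We approximate this response by the reflected beams of \cite{Ral}, keeping track of $d$. Call a quantity \emph{moderate} if it is bounded by $Cd^{-K}$, times $\|g\|_{C^K}$ when it is linear in $g$. Only finitely many Taylor coefficients will be used, so $K$ increases finitely many times. By conjugation, assume $\omega>0$.

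Let $0=\tau_0<\tau_1<\dots$ be the contact times up to $T+2$. Their number is bounded, and $|v\cdot\nu|\ge d$ at each contact if $d_0$ is small. To each segment we attach a formal solution $e^{i\omega\phi}\sum_{l\ge1}\omega^{-l}a_l$, where $a_0=0$ and
\begin{equation}\label{wkb}
(\partial_t\phi)^2=\nabla\phi\cdot\nabla\phi,\qquad2\partial_t\phi\,\partial_ta_l-2\nabla\phi\cdot\nabla a_l+(\Box\phi)a_l=i\Box a_{l-1}
\end{equation}
hold as Taylor series along the segment.

\step{Along a segment.}
Let $v$ be its direction, $P$ the projection on $v^\perp$, and $\zeta=x-X(\tau_j,x_*)-(t-\tau_j)v$. We write $\phi=-v\cdot\zeta+\frac12\zeta\cdot M(t)\zeta+\sum_{k\ge3}\phi_k(t,\zeta)$, with $\phi_k$ homogeneous of degree $k$. The eikonal equation gives $\dot M=MPM$. With $M_0=M(\tau_j)$,
$$M=M_0Y^{-1},\qquad Y=\mathrm{Id}-(t-\tau_j)PM_0,\qquad\im M=(Y^{-1})^*(\im M_0)Y^{-1}.$$
Suppose that $\im M_0$ is positive definite and that $M_0$ and $(\im M_0)^{-1}$ are moderate. The identity $\im\langle M_0w,Yw\rangle=\langle(\im M_0)w,w\rangle$ shows that $Y^{-1}$ is moderate. So are $M$ and $(\im M)^{-1}$.

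Let $a_{l,k}$ be the part of $a_l$ of degree $k$ in $\zeta$. We have $\dot Y=-PMY$, and $\Box\phi=-\operatorname{tr}(PM)$ on the ray. So \eqref{wkb} expresses the time derivatives of
$$\phi_k(t,Y\zeta)\qquad\text{and}\qquad(\det Y)^{1/2}a_{l,k}(t,Y\zeta)$$
as polynomials in $Y$, $(\det Y)^{1/2}$, previously determined coefficients and their derivatives. These functions are found by direct integration, without Gronwall's lemma. Hence, if the coefficients are moderate at $\tau_j$, they remain moderate, together with their time derivatives, for $-1\le t\le T+2$.

\step{At a contact.}
At $(0,x_*)$ we prescribe on $\R\times\Gamma_1$ the phase $t+\frac{i\lambda}{2\omega}(t^2+|x-x_*|^2)$ and the Neumann datum $F$. At a later contact, the new phase equals the old one on $\R\times\partial\Omega$, and the sum of the two beams satisfies the homogeneous boundary condition. In boundary normal coordinates, the eikonal equation gives the normal derivative of $\phi$ as the square root of a quantity equal to $(v\cdot\nu)^2\ge d^2$ at the contact. We take the root corresponding to the outgoing segment.

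The boundary condition and the transport equations then determine the Taylor coefficients of the $a_l$ recursively. The only divisor in these recursions is $\partial_\nu\phi$ at the contact, whose modulus is at least $d$. All new coefficients are thus moderate, and their restrictions to $t=\tau_j$ are the initial values for the next segment.

By the eikonal equation, the space-time Hessian of $\phi$ annihilates $(1,v)$. The projections along $(1,v)$ between $\{t=\tau_j\}$ and the tangent space of $\R\times\partial\Omega$ have norms at most $C/d$. Positivity of the imaginary part of the Hessian, with moderate inverse, therefore passes from the boundary to a segment and from a segment to the boundary. It holds for the initial phase, hence on every segment.

\step{Truncation.}
Truncate the expansions so that \eqref{wkb} and the boundary relations hold to a large fixed order $L$, both in the Taylor variables and in $1/\omega$. Cut each beam off to a tube $|\zeta|\le\rho$. We choose $\rho\ll d^2$, with $1/\rho$ moderate, so small that $\im\phi\ge d^K|\zeta|^2/C$ in the tube. Also multiply by a function of time that equals $1$ on $[\tau_j-cd,\tau_{j+1}+cd]$ and vanishes outside $[\tau_j-2cd,\tau_{j+1}+2cd]$, with $c$ small. The last beam needs no upper cutoff, since we only use $t\le T+1$.

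Where the time cutoff varies, the central line is outside $\overline\Omega$, at distance at least $cd^2/2$. This cutoff thus creates no error. By Lemma~\ref{l:ray} and the clearance bound, a tube meets $\R\times\partial\Omega$ only near its contacts, and there the distance to the contact is at most $C|\zeta|/d$.

Consider the errors left by the sum of the beams in the equation and in the boundary conditions, with their derivatives of order at most $3$. They are sums of terms bounded by moderate multiples of
$$\lambda^{C_0}\big(|\zeta|^L+\lambda^{-L}\big)e^{-\lambda d^K|\zeta|^2/C},$$
where $C_0$ does not depend on $L$. This includes the errors due to the tube cutoffs, since $|\zeta|/\rho$ is bounded below there. The tail of $F$ away from $(0,x_*)$ is estimated in the same way and has Gaussian decay as $t\to-\infty$. Each term is therefore a moderate multiple of $\lambda^{C_0-L/2}$, and we choose $L\ge2(C_0+n+2)$.

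After lifting the boundary errors, the energy estimate shows that $S*\partial_tF$ differs from the sum of the beams by a moderate multiple of $\lambda^{-n-2}$ in $H^1(\Omega)$, up to time $T+1$. At time $t$, the beams are supported within distance $4cd+\rho<d/2$ of $X(t,x_*)$, so they vanish on $\Gamma_1$. The trace theorem concludes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AC} J.-P. Aubin and A. Cellina, \emph{Differential Inclusions}, Springer, 1984.
\bibitem{BBELL} N. Baloul, L. Baudouin, S. Ervedoza, T. Liard and P. Lissy, Observer-based event-triggered control of infinite-dimensional linear systems, arXiv:2610.37069, 2026.
\bibitem{BE} L. Baudouin and S. Ervedoza, Event triggered control and exponential stability for infinite dimensional linear systems, arXiv:2508.06144, 2025.
\bibitem{BMTV} L. Baudouin, S. Marx, S. Tarbouriech and J. Valein, Event-triggered boundary damping of a linear wave equation, arXiv:2303.00381, 2023.
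\bibitem{DM} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84 (1996), 497--540.
\bibitem{HP} D. Hinrichsen and A. J. Pritchard, \emph{Mathematical Systems Theory I}, Springer, 2005.
\bibitem{KZ} V. Komornik and E. Zuazua, A direct method for the boundary stabilization of the wave equation, \emph{J. Math. Pures Appl.} 69 (1990), 33--54.
\bibitem{KBT} F. Koudohode, L. Baudouin and S. Tarbouriech, Event-based control of a damped linear wave equation, \emph{Automatica} 146 (2022), 110627.
\bibitem{PS} V. Petkov and L. Stoyanov, \emph{Geometry of Reflecting Rays and Inverse Spectral Problems}, Wiley, 1992.
\bibitem{Ral} J. Ralston, Gaussian beams and the propagation of singularities, in \emph{Studies in Partial Differential Equations}, MAA Stud. Math. 23, 1982, 206--248.
\bibitem{SCA} T. Strecker, M. Cantoni and O. M. Aamo, Event-triggered boundary control of $2\times2$ semilinear hyperbolic systems, arXiv:2203.09061, 2022.
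\bibitem{Tab} P. Tabuada, Event-triggered real-time scheduling of stabilizing control tasks, \emph{IEEE Trans. Automat. Control} 52 (2007), 1680--1685.
\bibitem{TW} M. Tucsnak and G. Weiss, \emph{Observation and Control for Operator Semigroups}, Birkh\"auser, 2009.
\bibitem{WS} M. Wakaiki and H. Sano, Event-triggered control of infinite-dimensional systems, arXiv:1801.05521, 2018.
\bibitem{Wang} S. Wang, Y. Cheng, Y. Wu, Y. Wu and W. Kang, Boundary stabilization for the Rayleigh beam system under event-triggered controls, arXiv:2605.18520, 2026.
\bibitem{WT} G. Weiss and M. Tucsnak, How to get a conservative well-posed linear system out of thin air. Part I. Well-posedness and energy balance, \emph{ESAIM Control Optim. Calc. Var.} 9 (2003).
\bibitem{Zel} S. Zelditch, Kuznecov sum formulae and Szeg\H{o} limit formulae on manifolds, \emph{Comm. Partial Differential Equations} 17 (1992), 221--260.
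\bibitem{ZL} S. Zhang and Z. Li, Robust event-based control: bridge time-domain triggering and frequency-domain uncertainties, arXiv:2203.02342, 2022.
\end{thebibliography}

\end{document}
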